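# The Optimal Score Error of Graph Neural Networks in Score-Based Generation of Sparse Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence bounds for score-based graph generative models (SGGMs) assume that a graph neural network (GNN) can approximate the score. We determine how well it can, for every permutation-invariant distribution of sparse graphs on $N$ nodes. We study *aggregation networks*, a class that contains finite-precision message-passing networks and graph transformers with edge states. Suppose that depth × width × precision is $N^{\beta+o(1)}$. Up to $o(N\log N)$, the least integrated score error in this class is the KL divergence from pure noise of the data noised to signal-to-noise ratio $2(1-\beta)\log N$. For planar graphs, lattices and training sets, this equals
$$\log N\cdot\mathbb E\max_{F\subseteq A}\big((1-\beta)|F|-\operatorname{rank}F\big),$$
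where $F$ ranges over sets of edges of the data graph $A$. The required network size is therefore governed by arboricity: it is $N^{1/2}$ for grids and $N^{2/3}$ for planar triangulations. To leading order, networks of polylogarithmic size do no better than denoising each entry separately. We also find their optimal second-order term. The lower bounds are unconditional and hold for all weights. Finally, for planar graphs of bounded degree, subgraph tests or edge-deletion noise remove the leading error term.

## 1. Introduction

**Score-based graph generative models** add Gaussian noise to a graph and train a GNN to reverse the process (Niu et al., 2020; Jo et al., 2022). Their typical targets, such as molecules, meshes and contact maps, are sparse and contain many short cycles.

Su and Wu (2025) studied the convergence of these models in order to learn how graph size and topology affect generation. Their bounds have three terms: a mixing error, a discretization error, and a score error $T\epsilon_{\mathbf A}^2$. The first two can be reduced by running the sampler longer. The third is assumed to be small.

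**Gap in Existing Research.** Later work has greatly sharpened the cost of sampling from an accurate score (Chen et al., 2026; Xun and Price, 2026; Wang and Zhang, 2026). It does not say whether a GNN can supply such a score. Experiments suggest a difficulty, since graph diffusion models often improve when permutation invariance is dropped (Yan et al., 2024) or the noise preserves sparsity (Vignac et al., 2023).

**Problem Studied and Challenges.** We ask for the least score error that a network of a given size can attain. *First*, Weisfeiler–Leman arguments do not apply, because continuous noise distinguishes all nodes. *Second*, worst-case lower bounds do not apply, because the error is averaged over noisy data. *Finally*, a deep network might locate a few edges and grow the rest of the graph from them, so the analysis must allow unlimited adaptivity.

**Our Contributions and Results.** We prove a non-asymptotic barrier for any entrywise noise (Theorem 4.1). Its proof shows that a small network cannot tell whether two random nodes of the clean graph have been exchanged. We obtain three conclusions.

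1. **Graph size.** We compute the optimal score error for every polynomial network size (Theorem 4.3), and a two-term expansion for small networks (Theorem 4.5).
2. **Topology.** For data with few isomorphism classes, the optimal error is an explicit function of subgraph densities (Theorem 4.4).
3. **Model design.** For planar graphs of bounded degree, the obstacle comes from combining aggregation with Gaussian noise. Changing either one removes the leading term (Theorem 4.6).

## 2. Related Work

**Graph Generation Methods.** Niu et al. (2020) and Jo et al. (2022) use Gaussian noise. Vignac et al. (2023) use discrete noise, and Chen et al. (2023) delete edges. Wang et al. (2025) relate the score to subgraph counts and argue for more expressive networks. We know of no earlier characterization of the attainable score error in terms of network size.

**Limits of Score Networks.** Montanari and Vu (2025) exhibit distributions whose scores are hard to compute, assuming a conjectured information–computation gap. Our bounds need no conjecture, and they hold even where polynomial-time denoising succeeds. Loukas (2020) used distributed computing to prove worst-case depth–width bounds for GNNs. We follow him in counting communicated bits and allowing unlimited computation.

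**Planted Subgraphs.** Lemma A.1 is a variant of the cut-and-paste and information arguments of Bar-Yossef et al. (2004) and Braverman et al. (2016). Related arguments treat planted cliques and bicliques (Rashtchian et al., 2021; Garg et al., 2026). Our exchange argument extends the method to arbitrary sparse invariant distributions. Without a capacity constraint, Mossel et al. (2023) and Lee et al. (2025) relate planted-subgraph recovery to expectation thresholds. The moment calculation in Theorem 4.4 is in that tradition.

## 3. Preliminaries and Problem Formulation

**Notation.** A graph $A$ on $[N]$ is both a set of unordered pairs and a $0/1$ vector. Put $\bar m=\mathbb E|A|$. The rank $\operatorname{rk}F$ is $N$ minus the number of components of $([N],F)$, and $[F]$ is the isomorphism class of $F$. Entropy $H$ and mutual information $I$ are in nats. We write $\Phi$ for the standard normal distribution function, $c$ for absolute constants, and $\operatorname{mmse}(A\mid Y)=\mathbb E\|A-\mathbb E[A\mid Y]\|^2$. Throughout, $N\ge16$.

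### 3.1 Data Distributions

**Assumption 3.1 (Invariance).** The joint law of the node features $X$ and the graph $A$ is invariant under relabeling. Each feature takes one of $S$ values. In asymptotic statements, $S$ is fixed.

**Assumption 3.2 (Sparsity).** The degree of node $1$ is uniformly integrable as $N\to\infty$.

Assumption 3.2 allows power laws with finite mean and gives $\bar m=O(N)$.

We call the data *hyperfinite* if degrees are bounded by a constant $\Delta$ and the following holds. For each $\varepsilon>0$ there is an $R$ such that deleting at most $\varepsilon N$ edges from any graph in the support leaves components of at most $R$ nodes. Planar graphs of bounded degree are hyperfinite (Lipton and Tarjan, 1980).

### 3.2 Forward Process and Score Error

The forward process is $A_t=e^{-t/2}A+\sqrt{1-e^{-t}}\,Z$, with one independent standard Gaussian per pair. After rescaling, the network sees
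$$Y_\gamma=\sqrt\gamma\,A+Z,\qquad \gamma=(e^t-1)^{-1}.$$
The likelihood ratio of an edge against a non-edge is $\ell(y)=e^{\sqrt\gamma y-\gamma/2}$.

The network also sees features $X'$. These equal $X$ in structure generation with fixed features, and are an independently noised copy of $X$ in joint generation. Our lower bounds give the network $X$ itself and our constructions ignore features, so both paradigms are covered.

By Tweedie's formula, a score network is equivalent to a denoiser $\hat A_\gamma$. Its *loss* and *score error* are
$$\mathcal L=\frac12\int_0^\infty\mathbb E\|\hat A_\gamma-A\|^2\,d\gamma,\qquad \mathcal E=\frac12\int_0^\infty\mathbb E\big\|\hat A_\gamma-\mathbb E[A\mid Y_\gamma,X']\big\|^2\,d\gamma .$$
The loss is the usual variational bound on the negative log-likelihood (Kingma et al., 2021). A change of variables shows that $2\mathcal E$ is the squared score error integrated over $t$. The term $T\epsilon_{\mathbf A}^2$ of Su and Wu bounds a Riemann sum for that integral.

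We use the identity of Guo, Shamai and Verdú (2005), which also holds conditionally on $X$:
$$H(A\mid Y_\gamma)=\frac12\int_\gamma^\infty\operatorname{mmse}(A\mid Y_u)\,du. \tag{1}$$
Orthogonality and (1) give
$$H(A)-N\log S\le\mathcal L-\mathcal E\le H(A). \tag{2}$$

### 3.3 Functional Form of Score Networks

**Definition 3.3.** An *aggregation network* knows $\gamma$, the features and the data distribution, and may use independent randomness. It reads $Y$ through a sequence of aggregations.

- In each aggregation it chooses a finite commutative monoid $(\mathbb M,\oplus)$ and maps $\varphi_e$ into $\mathbb M$. It receives $\bigoplus_e\varphi_e(Y_e)$, at a cost of $\lceil\log_2|\mathbb M|\rceil$ bits.
- At the end it chooses functions $f_e$ and outputs $\hat A_e=f_e(Y_e)$.

Every choice may depend arbitrarily on all earlier results. The *capacity* is the largest possible total cost. We write $\mathcal L^*(C)$ and $\mathcal E^*(C)$ for the infima over networks of capacity at most $C$ at each noise level.

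Consider layers with node states $h_i$ and edge states $g_{ij}$, where initially $g_{ij}=Y_{ij}$:
$$h_i\leftarrow U\Big(h_i,\bigoplus_j\psi(h_i,h_j,g_{ij})\Big),\qquad g_{ij}\leftarrow U'(h_i,h_j,g_{ij}).$$
By induction, $g_{ij}$ depends only on $Y_{ij}$ and earlier results, so these layers fit the definition. Sums, maxima, softmax attention and global pooling are all allowed. If messages are $b$-bit fixed-point numbers, accumulated exactly, then
$$C=O\big(N\cdot\text{depth}\cdot\text{width}\cdot(b+\log N)\big).$$
We call $C/N$ the *size* of the network. The number of parameters is unrestricted. Products of two $N\times N$ matrices are not low-capacity operations.

Listing the first $\lambda$ pairs that pass an entrywise test is a single aggregation: merge two lists and keep the first $\lambda$ elements. It costs at most $\lceil2\lambda\log_2N\rceil$ bits.

## 4. Main Results

We state the results first and discuss them afterwards. The proofs are in the Appendix.

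### 4.1 Score Error Results

The first theorem allows general noise. Given $(X,A)$, let the $Y_e$ be independent with laws $P_{A_e}$, and suppose that
$$P_1=\tau P_{\rm vis}+(1-\tau)P_{\rm hid},\qquad P_{\rm hid}\le K P_0. \tag{3}$$
Realize this mixture by marking each edge *visible* with probability $\tau$ and *hidden* otherwise. Let $V$ be the graph of visible edges.

Fix integers $R,\Delta\ge1$. A node is *light* if it and all its neighbors have degree at most $\Delta$ in $A$. A *block* is a component of $V$ with at most $R$ nodes, all light. Let $\partial$ be the set of edges of $A$ that leave a block.

**Theorem 4.1 (Edges Leaving Blocks Cannot Be Found).** *Assume (3) and Assumption 3.1. Let a network of capacity $C$ compute, from its aggregation results, a set $\Lambda$ of at most $\lambda$ pairs. With $J=(2^RS)^R$,*
$$\mathbb E|\Lambda\cap\partial|\le26\,N(R\Delta)^3\left(\frac{J(KC+\lambda)}{N^2}\right)^{1/4}.$$

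We now return to Gaussian noise.

**Corollary 4.2 (Non-Asymptotic Loss Bound).** *Under Assumption 3.1, if all degrees are at most $\Delta$, then*
$$\mathcal L^*(C)\ge\bar m\Big(\log\frac{N^2}{C+N}-c\sqrt{\log N\cdot\log(\Delta S\log N)}\Big)-cN.$$

For $\alpha\in[0,1]$ and $\gamma=2\alpha\log N$, define
$$\mathcal D(\alpha)=\mathrm{KL}\big(\operatorname{law}(Y_\gamma)\,\|\,\mathcal N(0,\mathbf I)\big)=\alpha\bar m\log N-I(A;Y_\gamma). \tag{4}$$

**Theorem 4.3 (Optimal Score Error).** *Under Assumptions 3.1 and 3.2, let $C=N^{1+\beta+o(1)}$ with $\beta\in[0,1]$. Then*
$$\mathcal E^*(C)=\mathcal D(1-\beta)+o(N\log N).$$
*For $\beta=0$ we have $\mathcal L^*(C)=\bar m\log N+o(N\log N)$, and an entrywise rule attains this value.*

Define $\Psi_\alpha(A)=\max_{F\subseteq A}(\alpha|F|-\operatorname{rk}F)$.

**Theorem 4.4 (Dependence on Topology).** *Under Assumptions 3.1 and 3.2, let $F\subseteq A$ be any subgraph chosen as a function of $A$. Up to additive errors $o(N\log N)$,*
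$$\mathbb E\big[\alpha|F|-\operatorname{rk}F\big]\log N-H([F])\le\mathcal D(\alpha)\le\mathbb E\Psi_\alpha(A)\log N.$$
*In particular, if $H([A])=o(N\log N)$ and $C=N^{1+\beta+o(1)}$, then*
$$\boxed{\ \mathcal E^*(C)=\mathbb E\Psi_{1-\beta}(A)\,\log N+o(N\log N).\ }$$

The entropy condition holds for planar graphs, which have $e^{O(N)}$ isomorphism classes (Turán, 1984). It also holds for randomly relabeled training sets of $e^{o(N\log N)}$ graphs.

For the next result, give the edges of $A$ independent standard Gaussian weights. Let $b_e$ be the minimum, over paths in $A$ joining the endpoints of $e$, of the largest weight on the path.

**Theorem 4.5 (Small Networks).** *Under Assumption 3.1, suppose that degrees are bounded and $N\log^2N\le C\le Ne^{o(\sqrt{\log N})}$. Then*
$$\mathcal L^*(C)\ge\bar m\log N+\sqrt{2\log N}\;\mathbb E\sum_{e\in A}b_e-o\big(N\sqrt{\log N}\big).$$
*For hyperfinite data the bound is sharp. For each $\varepsilon>0$ and large $N$, a message-passing network of bounded depth and width, with $O(\log N)$-bit messages, comes within $\varepsilon N\sqrt{\log N}$ of it.*

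In *edge-deletion diffusion*, each edge survives with probability $\tau$, and the reverse process inserts edges as $\tau$ runs from $0$ to $1$. Its score error is the KL divergence of the true reverse path law from that of the model.

**Theorem 4.6 (Removing the Barrier).** *Let the data be invariant and hyperfinite, and let $\varepsilon>0$. For large $N$, each of the following has score error at most $\varepsilon N\log N$:*

*(a) under Gaussian noise, a polynomial-time denoiser that thresholds the entries and tests for subgraphs of bounded size;*

*(b) under edge-deletion noise, a message-passing network of bounded depth and width with $O(\log N)$-bit messages.*

### 4.2 Discussion and Insights

**Source of Error.** At $\gamma=2\alpha\log N$, each node has about $N^{1-\alpha}$ entries that look like edges. The Bayes denoiser finds the true ones by checking which candidates fit together. Theorem 4.1 shows that an aggregation network cannot do this at a cost much below that of listing all candidates.

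**Connection with Graph Data.** The quantity $\Psi_\alpha(A)$ is positive exactly when $\alpha a>1$, where $a=\max_{F\ne\emptyset}|F|/\operatorname{rk}F$ is the fractional arboricity.

*Remark 4.7.* Suppose the data contain $\Omega(N)$ node-disjoint $k$-cycles in expectation, for a fixed $k$. Take $F$ to be their union, so that $H([F])=O(\log N)$. Theorems 4.3 and 4.4 show that error $o(N\log N)$ requires size $N^{1/k-o(1)}$. No condition on $H([A])$ is needed.

**Permutation Invariance.** An equivariant network has the same loss on a data set as on its random relabeling. The loss bounds therefore apply to equivariant networks on any data. Such a network needs polynomial size to fit even a single grid, however many parameters it has.

**Sampling Steps.** An Euler–Maruyama or exponential-integrator step updates each entry from its own value, the network output and fresh noise. Thus $M$ steps form one aggregation network of capacity $MC$, and Theorem 4.1 applies to the whole sampler.

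For example, start the sampler from a bounded-degree triangulation noised to $\gamma=2\alpha\log N$, with $1/3<\alpha<1$. If $MC\le N^{2-\alpha-\varepsilon}$, an output with $O(N)$ edges shares only $o(N)$ of them with the original, in expectation. The exact reverse process shares at least $\bar m-\operatorname{mmse}(A\mid Y_\gamma)$. By (1), (4) and monotonicity of the mmse, this is at least $\mathcal D(\alpha)/(\alpha\log N)=(3-1/\alpha-o(1))N$.

## 5. Case Studies

We evaluate the formula on standard families. In each row, the whole graph asymptotically maximizes $|F|/\operatorname{rk}F$. For the last three rows this follows from Euler's formula.

| Data | $\lim\Psi_\alpha/N$ | Critical size $C/N$ |
|---|---|---|
| Forests | $0$ | none |
| Disjoint triangles | $(\alpha-2/3)_+$ | $N^{1/3}$ |
| Hexagonal lattice | $(3\alpha/2-1)_+$ | $N^{1/3}$ |
| Square grid | $(2\alpha-1)_+$ | $N^{1/2}$ |
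| Planar triangulations of bounded degree | $(3\alpha-1)_+$ | $N^{2/3}$ |

For triangulations the entropy is $(1+o(1))N\log N$, while every network of subpolynomial size has loss at least $(3-o(1))N\log N$.

In contrast, the leading error vanishes whenever $H(A)=\bar m\log N-o(N\log N)$. This holds for uniformly random regular graphs, sparse stochastic block models, and preferential attachment graphs (Łuczak et al., 2019). At this order, a power-law degree distribution is not itself an obstacle.

## 6. Concluding Discussions

For sparse graphs with many short cycles, the score-accuracy assumption of SGGM convergence theory fails for every aggregation network below a polynomial size. We have computed the unavoidable error and shown two ways to remove its leading term.

### 6.1 Future Works

**The Generated Distribution.** Our lower bounds concern the score error, the variational bound and the reverse transitions. They do not imply that the final sample has the wrong law, because an inaccurate score can still generate correctly (Montanari and Vu, 2025). It remains open which law training selects.

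**Specific Architectures.** For $\beta>0$, the network that attains Theorem 4.3 uses unrestricted computation, so a given architecture may need to be larger. Some implementations add adjacency powers or cycle counts as inputs (Jo et al., 2022; Vignac et al., 2023). Our lower bounds do not cover those inputs, and their exact benefit is unknown.

## Appendix A. Useful Lemmas

In the setting of (3), fix a deterministic network of capacity $C$, the features, and the visible graph $V$. For a graph $A\supseteq V$, let $\mu_A$ be the law of the aggregation results when the edges of $A\setminus V$ are hidden.

**Lemma A.1.** *For every $A\supseteq V$ and integer $q\ge1$, there are numbers $\delta_e\ge0$ with $\sum_e\delta_e^2\le2KqC$ such that every set $F$ of non-edges satisfies*
$$\mathrm{TV}(\mu_{A\cup F},\mu_A)\le\frac{|F|^2}{2q}+\sum_{e\in F}\delta_e.$$

*Proof.* Color the pairs with $q$ colors. Let $\Pi$ record, for each aggregation, the partial result over each color class. Then $\Pi$ determines the results and has entropy at most $qC$. Each event $\{\Pi=\pi\}$ is a product set over the color classes, so the classes remain independent given $\Pi$. All expectations below are under $A$.

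Let $\rho=dP_{\rm hid}/dP_0$, and put $g_e=\mathbb E[\rho(Y_e)\mid\Pi]$ for $e\notin A$. If the pairs in $F$ have distinct colors, the likelihood ratio of $\Pi$ under $A\cup F$ is $\prod_{e\in F}g_e$. Hence
$$\mathrm{TV}(\mu_{A\cup F},\mu_A)\le\mathbb E\Big(1-\prod_{e\in F}g_e\Big)_+\le\sum_{e\in F}\mathbb E(1-g_e)_+.$$

Since $0\le\rho\le K$ and $\mathbb E\rho=1$, we have $\log\mathbb Ee^{-s\rho}\le-s+s^2K/2$ for $s\ge0$. The variational formula for KL then gives
$$(1-g_e)_+^2\le2K\,\mathrm{KL}\big(\operatorname{law}(Y_e\mid\Pi)\,\|\,P_0\big).$$
The entries are independent, so $\sum_eI(Y_e;\Pi)\le H(\Pi)$. Therefore $\sum_e\mathbb E(1-g_e)_+^2\le2KqC$.

Now choose the colors independently and uniformly. Let $\delta_e$ be the average of $\mathbb E(1-g_e)_+$ over colorings, and set $\delta_e=0$ on $A$. Jensen's inequality preserves the bound on the squares. Two pairs in $F$ share a color with probability at most $|F|^2/(2q)$. ∎

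The next lemma is an area inequality in the style of Méasson et al. (2009).

**Lemma A.2.** *Let $G$ be any random graph. Obtain $W_p$ by adding each pair to $G$ independently with probability $p$. Then*
$$\int_0^{p_0}\operatorname{mmse}(G\mid W_p)\,\frac{dp}p\le H(G\mid W_{p_0}).$$

*Proof.* Give each pair its own parameter $p_e$. We have $H(G\mid W)=H(G_e\mid W)+H(G\mid G_e,W_{-e})$, and the last term does not depend on $p_e$.

Condition on $W_{-e}$. Put $a=\mathbb P(G_e=1\mid W_{-e})$, $z=a+(1-a)p_e$ and $r=a/z$. The entropy of $G_e$ given $W_e$ is $z\log z-a\log a-(z-a)\log(z-a)$. Its derivative in $\log p_e$ is
$$-z(1-r)\log(1-r)\ge zr(1-r).$$
The right side is the conditional mmse of $G_e$. Average, sum over $e$, and integrate. ∎

**Lemma A.3.** *Let $\bar m=O(N)$ and fix $s_0\ge1$. On the range $\gamma/2\ge\log N+s_0\sqrt{2\log N}$, the rule $\hat A_e=\mathbf 1\{\ell(Y_e)>N\}$ contributes $O(e^{-s_0^2/16}N\sqrt{\log N})+o(N)$ to the loss.*

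*Proof.* Write $\gamma/2=\log N+u$. The squared error is at most
$$\bar mP_1(\ell\le N)+N^2P_0(\ell>N)\le(\bar m+N)\,\mathbb E_{P_1}\min(1,N/\ell).$$
Under $P_1$ we have $\log(\ell/N)=u+\sqrt\gamma Z$. The last expectation is thus at most $e^{-u/2}+e^{-u^2/(16(u+\log N))}$. Integrate over $u\ge s_0\sqrt{2\log N}$, splitting at $u=\log N$. ∎

**Lemma A.4.** *(a) If $A$ is invariant with degrees at most $\Delta$, every fixed $F$ satisfies $\mathbb P(F\subseteq A)\le e^N(\Delta/N)^{\operatorname{rk}F}$. Consequently, $H(A)\ge\mathbb E[\operatorname{rk}A]\log N-N\log(e\Delta)$.*

*(b) Every graph $F$ on $[N]$ has at most $N^{\operatorname{rk}F+o(N)}$ distinct relabelings, uniformly in $F$.*

*Proof.* (a) Condition on $[A]$ and embed a rooted spanning forest of $F$. Each root has at most $N$ possible images, and each other node has at most $\Delta$. Divide by $N!\ge(N/e)^N$. The entropy bound follows from $\mathbb P(A=F)\le\mathbb P(F\subseteq A)$.

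(b) Fix $R$. The graph $F$ has $n\ge N-\operatorname{rk}F-N/R$ components with at most $R$ nodes. These fall into at most $t_R$ isomorphism classes, where $t_R$ depends only on $R$. Permuting isomorphic components gives at least $n!/t_R^n\ge N^n(et_R)^{-N}$ automorphisms. Divide $N!$ by this number, and let $R\to\infty$ slowly. ∎

For the last lemma, let $V_\tau$ contain each edge of $A$ independently with probability $\tau$. Define $u(\tau)$ as the expected number of edges of $A$ whose endpoints lie in different components of $V_\tau$. Let $u_R^-(\tau)$ count only those for which one of the two components has at most $R$ nodes. Let $u_R^+(\tau)$ be the expected number of edges whose endpoints are at distance greater than $R$ in $V_\tau$. Then $u_R^-\le u\le u_R^+$.

**Lemma A.5.** *We have*
$$\int_0^1\frac{u}{1-\tau}\,d\tau=\mathbb E\operatorname{rk}A,\qquad\int_0^1\frac{u-u_R^-}{1-\tau}\,d\tau\le\frac NR.$$
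*For hyperfinite data and $R\ge R(\varepsilon)$, also $\int_0^1(u_R^+-u)(1-\tau)^{-1}d\tau\le\varepsilon N$.*

*Proof.* Give the edges independent uniform arrival times. Each absent edge arrives at rate $1/(1-\tau)$, so each integral is an expected number of arrivals.

Exactly $\operatorname{rk}A$ arrivals merge two components. At most $N/R$ merge two components that both have more than $R$ nodes.

Let $D$ be the deleted set in the definition of hyperfiniteness. An arrival counted by $u_R^+$ either lies in $D$ or merges two components of $V_\tau\setminus D$. There are at most $\varepsilon N+\operatorname{rk}A$ such arrivals. ∎

## Appendix B. Proof of Main Results

### B.1 Proof of Theorem 4.1

Condition on the network's randomness, so that it is deterministic. Put $d=R\Delta$ and $x=J(KC+\lambda)/N^2$. Since $|\partial|\le\Delta N$, we may assume $0<x<1$. Set $\eta=x^{1/4}$ and $q=\lceil1/\eta\rceil$.

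**Step 1: exchanging blocks.** The *type* of a block is the isomorphism class of its induced subgraph in $A$, including features and visibility marks. There are at most $RS^R3^{R(R-1)/2}\le J$ types. Call a type *common* if at least $\eta N/J$ blocks have it. At most $\eta N$ blocks have other types.

Let $B,B'$ be blocks of the same type. Let $\sigma=\sigma_{BB'}=\sigma_{B'B}$ be an involution of $[N]$ that exchanges them by an isomorphism and fixes all other nodes. Take the identity if $B=B'$. Choose $\sigma$ as a function of the two labeled, marked subgraphs and their features only.

Set $\omega(B,B')=1/n$ if both blocks have the same common type and $n$ blocks have that type. Set $\omega(B,B')=0$ otherwise. Then $\omega\le J/(\eta N)$ and $\sum_{B,B'}\omega\le N$.

The map $\sigma$ preserves $X$, $V$, the set of blocks and their types. By Assumption 3.1,
$$(X,A,V,B,B')\longmapsto(X,\sigma A,V,B,B') \tag{5}$$
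is an involution that preserves both probability and the weight $\omega$.

**Step 2: the moved edges are spread out.** Let $\partial_AB$ be the set of edges of $A$ leaving $B$, so that $|\partial_AB|\le d$. For each pair $e$ define
$$w_e=\sum_{B,B'}\omega(B,B')\,\mathbf 1\{e\in\sigma(\partial_AB)\}.$$
Suppose $e=\{\sigma v,\sigma v'\}$, where $\{v,v'\}\in A$, $v\in B$ and $v'\notin B$. There are two choices for which endpoint of $e$ is $\sigma v$, and this choice determines $B'$.

If $v'\in B'$, the other endpoint lies in $B$ and determines it. Otherwise the other endpoint is $v'$ itself. It is adjacent to a light node, so it has degree at most $\Delta$, which leaves at most $\Delta$ choices of $B$. At most $2(\Delta+1)\le4d$ terms therefore contribute to $w_e$. Hence
$$w_e\le\frac{4dJ}{\eta N},\qquad\sum_ew_e\le dN,\qquad\sum_ew_e^2\le\frac{4d^2J}{\eta}. \tag{6}$$

**Step 3: the network does not notice the exchange.** The set $\sigma A\setminus A$ lies in $\sigma(\partial_AB\cup\partial_AB')$ and has at most $2d$ elements. Lemma A.1, Cauchy–Schwarz and (6) give
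$$\sum_{B,B'}\omega\,\mathrm{TV}(\mu_A,\mu_{A\cup\sigma A})\le\frac{2d^2N}q+2\sum_ew_e\delta_e\le N\Big(\frac{2d^2}q+6d\sqrt{\frac{qx}\eta}\Big).$$
The union $A\cup\sigma A$ is unchanged by (5). So the same bound holds in expectation with $\mu_{\sigma A}$ in place of $\mu_A$. Since $qx/\eta\le2\eta^2$, the triangle inequality gives
$$\mathbb E\sum_{B,B'}\omega\,\mathrm{TV}(\mu_A,\mu_{\sigma A})\le21d^2\eta N. \tag{7}$$

**Step 4: counting the edges found.** The variable $|\Lambda\cap\partial_AB|$ lies in $[0,d]$. Separating the blocks whose type is not common and using (7),
$$\mathbb E|\Lambda\cap\partial|\le d\eta N+21d^3\eta N+\mathbb E\sum_{B,B'}\omega\;\mathbb E_{\mu_{\sigma A}}|\Lambda\cap\partial_AB|.$$
Apply (5) to the last term, and use $\partial_{\sigma A}B=\sigma(\partial_AB')$. The term becomes $\mathbb E\sum_{e\in\Lambda}w_e$. By (6), this is at most $4dJ\lambda/(\eta N)\le4d\eta N$. The total is at most $26d^3\eta N$. ∎

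### B.2 From Lists to Denoisers, and Proof of Corollary 4.2

**Lemma B.1.** *Under Assumption 3.1, with $d$ and $J$ as above, put*
$$\kappa=\log\frac{N^2}{(C+N)\,J\,d^{13}\log^8N}.$$
*Under Gaussian noise, call an edge visible if $\log\ell(Y_e)>\kappa$. This has probability $\tau=\Phi((\gamma/2-\kappa)/\sqrt\gamma)$. Every network of capacity $C$ satisfies*
$$\mathbb E\|\hat A-A\|^2\ge\mathbb E|\partial|-\frac{c(\bar m+N)}{\log N}.$$

*Proof.* All edges in $\partial$ are hidden, so the claim is trivial if $1-\tau<1/\log N$. Otherwise (3) holds with $K=e^\kappa\log N$, and in particular $K\ge1$.

Put $\theta=1/\log N$ and $\lambda=\lceil2\Delta N/\theta^2\rceil$. Use one more aggregation to list the set $\Lambda$ of the first $\lambda$ pairs with $\hat A_e>\theta$. The new capacity $C'$ satisfies $KC'+\lambda\le cK\Delta(C+N)\log^3N$. Theorem 4.1 gives $\mathbb E|\Lambda\cap\partial|\le cN/\log N$.

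It remains to check the pointwise bound $\|\hat A-A\|^2\ge|\partial|-|\Lambda\cap\partial|-2\theta|A|$. There are three cases.

- If $|A|>\lambda/2$, then $|\partial|\le\Delta N\le\theta^2|A|$, so the right side is not positive.
- If $|A|\le\lambda/2$ and more than $\lambda$ entries exceed $\theta$, the non-edges contribute at least $\lambda\theta^2/2\ge|\partial|$.
- Otherwise, each edge in $\partial\setminus\Lambda$ contributes at least $(1-\theta)^2\ge1-2\theta$. ∎

*Proof of Corollary 4.2.* Take $R=1$. An edge lies in $\partial$ whenever one of its endpoints has no visible edge, so $\mathbb E|\partial|\ge\bar m(1-\Delta\tau)$.

Put $v=\kappa-2\sqrt{\log N\cdot\log(\Delta\log N)}$, and note that $v\le\log N$. For $\gamma/2\le v$, the Gaussian tail bound gives $\tau\le1/(\Delta\log N)$. Integrating Lemma B.1 over this range gives $\mathcal L\ge\bar mv-c(\bar m+N)$.

Finally, $\kappa\ge\log\frac{N^2}{C+N}-c\log(\Delta S\log N)$. This proves the claim when $\log(\Delta S\log N)\le\log N$. In the other case the claim is trivial. ∎

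### B.3 Proof of Theorem 4.3

Put $\alpha_0=1-\beta$ and $\gamma_0=2\alpha_0\log N$. By (2) and (4), it suffices to show
$$\mathcal L^*(C)=\alpha_0\bar m\log N+H(A\mid Y_{\gamma_0})+o(N\log N). \tag{8}$$
Write $\gamma=2\alpha\log N$ and fix a small $\varepsilon>0$.

**Lower bound.** The number of nodes that are not light is at most $2\sum_v\deg(v)\mathbf 1\{\deg(v)>\Delta\}$. By Assumption 3.2, node $1$ is therefore light with probability tending to one as $\Delta\to\infty$, uniformly in $N$. Using uniform integrability again, fix $\Delta$ so that the expected number of edges with no light endpoint is at most $\varepsilon N$.

Apply Lemma B.1 with $R=1$. Here $\kappa=(\alpha_0+o(1))\log N$, so $\tau\to0$ uniformly for $\alpha\le\alpha_0-\varepsilon$. On that range the squared error is at least $\bar m-\varepsilon N-o(N)$.

By (1), the range $\gamma\ge\gamma_0$ contributes at least $H(A\mid Y_{\gamma_0},X)\ge H(A\mid Y_{\gamma_0})-N\log S$. Add the two contributions and let $\varepsilon\to0$.

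**Upper bound.** For $\gamma/2\ge\log N+\sqrt{2\log N}$, use the rule of Lemma A.3. At smaller $\gamma$, output zero unless $\alpha\in[\alpha_0+2\varepsilon,1]$. These two rules contribute at most $(\alpha_0+2\varepsilon)\bar m\log N+o(N\log N)$. If $\beta=0$, the exceptional range is empty, and both assertions follow. Assume now that $\beta>2\varepsilon$.

Obtain $G$ from $A$ by deleting each edge independently with probability $\varepsilon$. Put $U=A\setminus G$, and define $W_p$ from $G$ as in Lemma A.2. For $\alpha\in[\alpha_0+2\varepsilon,1]$, set $p=N^{-(\alpha-\varepsilon)}$.

The network can simulate $W_p$ entrywise. It first thresholds $Y_e$ so that a non-edge passes with probability exactly $p$. This threshold is at most $\sqrt{2\log(1/p)}$, so an edge passes with probability $1-o(1)$, uniformly in $\alpha$. It then replaces the result, with a suitable probability, by an independent Bernoulli$(p)$ bit. This lowers the passing probability of an edge to $1-\varepsilon(1-p)$, as required.

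We have $\mathbb E|W_p|=O(N^{1+\beta-\varepsilon})$. So with probability $1-o(1)$ the network can list $W_p$ within its capacity. It then outputs $\mathbb E[G\mid W_p]$, and it outputs zero otherwise. Since $|A|/N$ is uniformly integrable, the squared error is at most
$$\operatorname{mmse}(G\mid W_p)+\varepsilon\bar m+o(N).$$
Put $p_0=N^{-\alpha_0-\varepsilon}$. By Lemma A.2, this range contributes at most $H(G\mid W_{p_0})+O(\varepsilon N\log N)$.

It remains to compare this entropy with $H(A\mid Y_{\gamma_0})$. At level $\gamma_0$, let $P'$ be $P_1$ conditioned on $\ell\le1/(2p_0)$. This event has probability $1-o(1)$, so $(1-\varepsilon)P'\le P_1$ and $p_0P'\le P_0$ for large $N$. Given $(W_{p_0},U)$, draw independent entries from

- $(P_1-(1-\varepsilon)P')/\varepsilon$ on $U$,
- $P'$ on $W_{p_0}\setminus U$,
- $(P_0-p_0P')/(1-p_0)$ elsewhere.

Given $A$, the result has exactly the law of $Y_{\gamma_0}$. By data processing,
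$$H(G\mid W_{p_0})\le H(U)+H(A\mid W_{p_0},U)\le H(U)+H(A\mid Y_{\gamma_0}).$$
Encoding the size and then the elements of $U$ gives $H(U)\le2(1+\varepsilon\bar m)\log N$. Letting $\varepsilon\to0$ proves (8). ∎

### B.4 Proof of Theorem 4.4

Let $\gamma=2\alpha\log N$.

**Lower bound.** Comparing the law of $Y_\gamma$ given $A$ with $\mathcal N(\sqrt\gamma F,\mathbf I)$ gives
$$I(A;Y_\gamma)\le H(F)+I(A;Y_\gamma\mid F)\le H(F)+\frac\gamma2\,\mathbb E|A\setminus F|.$$
By Lemma A.4(b), $H(F)\le H([F])+\mathbb E[\operatorname{rk}F]\log N+o(N\log N)$. Substitute both bounds into (4).

**Upper bound.** By convexity of KL, we may condition on $[A]$ and average afterwards. Let $\tilde A$ be an independent uniform relabeling. Then
$$\mathcal D(\alpha)=\mathbb E\log\mathbb E_{\tilde A}\prod_{e\in\tilde A}\ell(Y_e).$$
Apply Jensen's inequality to the entries outside $A$, where $\ell$ has mean one. On $A$ we have $\log\ell(Y_e)\le\gamma/2+\sqrt\gamma|Z_e|$. Thus
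$$\mathcal D(\alpha)\le\sqrt\gamma\,|A|+\mathbb E\log\mathbb E_{\tilde A}N^{\alpha|A\cap\tilde A|}.$$

Remove from $\tilde A$ the $m_\Delta$ edges that meet a node of degree above $\Delta$, and call the remainder $\tilde A_\Delta$. By Lemma A.4(a),
$$\mathbb E_{\tilde A}N^{\alpha|A\cap\tilde A|}\le N^{m_\Delta}\sum_{F\subseteq A}N^{\alpha|F|}\,\mathbb P(F\subseteq\tilde A_\Delta)\le2^{|A|}(e\Delta)^NN^{m_\Delta+\Psi_\alpha(A)}.$$
Take logarithms and average over $[A]$. Assumption 3.2 gives $\sup_N\mathbb Em_\Delta/N\to0$ as $\Delta\to\infty$, which proves the upper bound.

For the last assertion, choose a maximizer $F$ whose isomorphism class depends only on $[A]$. Then $H([F])\le H([A])$, and Theorem 4.3 applies. ∎

### B.5 Proof of Theorem 4.5

Write $\gamma/2=\log N+s\sqrt{2\log N}$, and let $\operatorname{err}(s)$ be the mean squared error at this level. Then
$$\mathcal L=\bar m\log N+\sqrt{2\log N}\int_{-\sqrt{(\log N)/2}}^\infty\big(\operatorname{err}(s)-\bar m\mathbf 1_{s<0}\big)\,ds. \tag{9}$$
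We have $b_e>s$ exactly when the edges of weight at most $s$ do not connect the endpoints of $e$. Hence
$$\mathbb E\sum_{e\in A}b_e=\int_{-\infty}^\infty\big(u(\Phi(s))-\bar m\mathbf 1_{s<0}\big)\,ds. \tag{10}$$
The integrand in (10) has absolute value at most $\Delta\bar m\,\Phi(-|s|)$.

Fix $s_0\ge1$ and $R$. The functions $u_R^\pm/N$ are Lipschitz in $\tau$ uniformly in $N$, because each edge's contribution depends on a bounded neighborhood. On $[-s_0,s_0]$, the substitution $\tau=\Phi(s)$ gives $ds\le d\tau/((1-\tau)\Phi'(s_0))$. So Lemma A.5 also controls integrals in $s$ over this window.

**Lower bound.** In Lemma B.1 we now have $\kappa=\log N-o(\sqrt{\log N})$. On the window, $\tau=\Phi(s)+o(1)$, so $\operatorname{err}(s)\ge u_R^-(\Phi(s))-o(N)$. For $s<-s_0$, the same lemma with $R=1$ gives
$$\operatorname{err}(s)\ge\bar m\big(1-\Delta\Phi(s+1)\big)-O(N/\log N).$$
For $s>s_0$, use $\operatorname{err}(s)\ge0$. Insert these bounds into (9) and compare with (10) using Lemma A.5. Let $N\to\infty$, then $R\to\infty$, then $s_0\to\infty$.

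**Upper bound.** Output zero for $s<-s_0$, and use Lemma A.3 for $s>s_0$. On the window, the network proceeds as follows.

1. Form $W=\{e:\ell(Y_e)>N\log N\}$.
2. Delete all edges at nodes whose degree in $W$ exceeds $\Delta$, obtaining $W'$.
3. Output $1$ on a pair $e$ if $Y_e>\sqrt\gamma/2$ and its endpoints are within distance $R$ in $W'$. Output $0$ otherwise.

To compute distances, nodes draw random $O(\log N)$-bit identifiers, which are distinct with probability $1-O(N^{-2})$. They pass bounded sets of identifiers along $W'$ for $R$ layers. Sum aggregation suffices, since a bounded multiset of integers is determined by boundedly many power sums.

Each true edge belongs to $W$ independently with probability $\Phi(s)+o(1)$. Markov's inequality gives $\mathbb E|W\setminus A|\le N/\log N$. Thus the bounded-degree graphs $W'$ and $W\cap A$ differ in $o(N)$ edges on average. Their sets of pairs within distance $R$ also differ in $o(N)$ elements.

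There are $O(N)$ pairs within distance $R$ in $W\cap A$. Given $A$, this set is independent of the entries at non-edges. So the test $Y_e>\sqrt\gamma/2$ accepts $o(N)$ non-edges among these pairs, and it rejects $o(N)$ true edges. Hence $\operatorname{err}(s)\le u_R^+(\Phi(s))+o(N)$. Apply Lemma A.5 and take limits in the same order. ∎

### B.6 Proof of Theorem 4.6

By Lemma A.4(a), $H(A)\ge\mathbb E[\operatorname{rk}A]\log N-O(N)$. After rescaling $\varepsilon$, it suffices to attain loss $(\mathbb E\operatorname{rk}A+\varepsilon N+o(N))\log N$. Let $D$ be a set of at most $\varepsilon N$ edges whose deletion leaves components of at most $R$ nodes.

**(a)** For $\gamma\ge2\log N$, use the entrywise rules of Section B.3. For $\gamma=2\alpha\log N$ with $0<\alpha<1$, put
$$W=\{e:Y_e>\sqrt\gamma-(\log N)^{1/4}\}.$$
Edges enter $W$ with probability $1-o(1)$, and non-edges with probability $N^{-\alpha+o(1)}$.

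Call a connected graph $Q$ with at most $R$ nodes *strong* if $\alpha|Q|-\operatorname{rk}Q>\alpha|Q'|-\operatorname{rk}Q'$ for all $Q'\subsetneq Q$. Output the union of all strong subgraphs of $W$. If that union has more than $\Delta N$ edges, output zero. The squared error is then always $O(N)$.

Consider copies of a strong $Q$ in $W$ whose true edges form $Q'\subsetneq Q$. On the nodes of $Q$, the graph $Q'$ has $1+\operatorname{rk}Q-\operatorname{rk}Q'$ components. Since degrees are bounded, the expected number of such copies is at most
$$N^{1+\operatorname{rk}Q-\operatorname{rk}Q'-\alpha(|Q|-|Q'|)+o(1)}=o(N).$$
So the union contains $o(N)$ false edges in expectation, and it is discarded with probability $o(1)$.

Let $F_\alpha$ be an inclusion-minimal maximizer in $\Psi_\alpha(A\setminus D)$. Its nontrivial components are strong, and each lies in $W$ with probability $1-o(1)$. The mean squared error is therefore at most $\bar m-\mathbb E|F_\alpha|+o(N)$ for each fixed $\alpha$.

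The function $\alpha\mapsto\Psi_\alpha(A\setminus D)$ is piecewise linear, with slope $|F_\alpha|$ away from its breakpoints. It increases from $0$ to $|A\setminus D|-\operatorname{rk}(A\setminus D)$ on $[0,1]$. Dominated convergence gives
$$\mathcal L\le\big(\mathbb E|D|+\mathbb E\operatorname{rk}(A\setminus D)+o(N)\big)\log N,$$
and (2) finishes this part.

**(b)** Given $A$, the true reverse process inserts an absent pair at rate $a_e=A_e/(1-\tau)$. Suppose the model uses rates $r_e$. The KL formula for counting processes gives the loss
$$\mathbb E\int_0^1\sum_{e\notin V_\tau}\Big(r_e-a_e+a_e\log\frac{a_e}{r_e}\Big)\,d\tau .$$
The path determines $A$, so this loss equals $H(A)$ plus the score error.

Set $r_e=1$ if the endpoints of $e$ are within distance $R$ in $V_\tau$, and $r_e=1/N$ otherwise. The distance computation of Section B.5 produces these rates. We have $\sum_er_e=O(N)$, and the terms $a_e\log a_e-a_e$ integrate to $O(N)$. By Lemma A.5, the remaining term is
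$$\log N\int_0^1\frac{u_R^+(\tau)}{1-\tau}\,d\tau\le\big(\mathbb E\operatorname{rk}A+\varepsilon N\big)\log N.\qquad∎$$
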